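# Recommendation sets and the value of user data: a short proof of super-additivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Wright (2026) give a necessary condition and a sufficient condition for customized recommendations to have super-additive value. Their setting has two binary conditioning items, one target item, the user-optimal threshold and large samples. I give a simpler proof of both conditions by identifying a recommender system with the set of histories it serves. Sufficiency then follows from one inclusion–exclusion identity. In the same setting, I also find a single condition that is necessary and sufficient. The other four propositions of their paper and its corollary are reproved from first principles, under the original assumptions.

Keywords: recommender system, value of information, super-additivity, majority rule.

## 1 Introduction

A platform that knows two things about a user may gain more from using them together than the sum of what it gains from using each alone. Lee and Wright (2026) call this *super-additivity*, and it is the theoretical finding with which their abstract ends. Their Proposition 4 gives conditions for it in terms of large-sample utility, with two binary conditioning items, one target item and the user-optimal threshold. They do not designate a main theorem. I treat Proposition 4 as the main result and also prove all the other propositions, so that each candidate is covered at full strength.

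This paper makes three contributions. The first is a proof of Proposition 4 that involves no manipulation of the payoffs. Arrange the four histories in a $2\times2$ table. A system that uses the first rating serves a union of rows, and a system that uses the second serves a union of columns. Suppose that both miss a profitable history. Replace the two sets by their intersection and their union, which preserves total utility, and add the missed history to the union. Now either the intersection is empty or the enlarged union is the whole table. One of the new systems therefore uses no ratings, and the other uses at most both. This is super-additivity.

Second, in the same setting, I close the gap between the two conditions. Super-additivity holds exactly when some entry of the payoff table has two neighbors of strictly opposite sign that together exceed it in absolute value.

Third, I shorten the remaining arguments. Table 1 records what changes. Propositions 1 and 3 already had short proofs, and there the improvement is only one of presentation.

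| Result | Lee and Wright's proof | Proof given here |
|---|---|---|
| Proposition 4, sufficiency | A five-term formula in positive parts and an auxiliary inequality between them | Inclusion–exclusion |
| Proposition 2 | Two constructions, then an extension to several target items | One construction |
| Proposition 5(1)–(2) | Two pivotal events and ratios of binomial coefficients | One tie event, no binomial coefficients |
| Proposition 5(3) | Both values computed as sums of squares | Only the event where the systems disagree |
| Corollary 1 | A separate optimization and convergence argument | Proposition 1 with payoffs $(1,-1)$ |

Table 1: Comparison of the proofs

Section 2 discusses earlier work. Section 3 sets out the model and states the results, using Lee and Wright's numbering. Section 4 concludes, and Appendix A contains the proofs. No proof relies on a cited result.

## 2 Related Literature

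The closest work is Lee and Wright (2026). The model, Propositions 1–5 and Corollary 1 are theirs, and theirs is the only earlier proof of Proposition 4 that I know. The lower bound in Proposition 4(2) and the identity in Proposition 5(3) already appear inside their proofs. My argument for the necessity half of Proposition 4 is theirs, restated in terms of sets.

Super-additivity is a form of complementarity between signals. Börgers et al. (2013) characterize complementarity across all decision problems by a comparison in the sense of Blackwell (1953). They compare a lottery between the two signals with a lottery between both signals and neither. My proof groups the four values in the same way, for a single decision problem. Chen and Waggoner (2016) study complementarity through submodularity. Shah et al. (2026) show that a source that cannot change the decision by itself is weakly complementary to another source. Gradwohl (2026) observes that, in a binary guessing problem, two signals beat the better one alone exactly when some row and some column of a signed table contain both signs. This is the sign condition of Proposition 4(1), attached there to a property weaker than super-additivity.

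The tools are standard. Replacing two sets by their intersection and union is the uncrossing step of combinatorial optimization (Schrijver, 2003). The bound used for Proposition 1 is the usual one for plug-in classifiers (Devroye et al., 1996). Proposition 5(1) is the monotone part of Condorcet's jury theorem, for which Shteingart et al. (2020) give a proof by pivotal events. Comparing odd majorities through the even sample size between them is also a known idea; see Lam and Suen (1997) on odd and even majorities.

## 3 Value of data

### 3.1 The model

**Users.** A user's *history* $h$ lists her ratings of $C\ge0$ conditioning items, and it belongs to a finite set $R'$. There are $I\ge1$ target items. She receives $v_1>0$ from trying a target item that she likes, $v_0\le0$ from trying one that she dislikes, and zero from trying nothing. She follows the platform's recommendation.

Let $p^i_{(h,1)}>0$ and $p^i_{(h,0)}>0$ be the probabilities that a user has history $h$ and, respectively, likes or dislikes item $i$. Their sum $p_h$ does not depend on $i$. The collection $p$ is the *correlation structure*, and users are independent draws given $p$. The success probability is $z_i(h)=p^i_{(h,1)}/p_h$, and the user-optimal threshold is $\tau^u=-v_0/(v_1-v_0)$. Recommending item $i$ at history $h$ contributes

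$$x^i_h=v_1p^i_{(h,1)}+v_0p^i_{(h,0)}=(v_1-v_0)\,p_h\,\bigl(z_i(h)-\tau^u\bigr)\tag{1}$$

to expected utility. I drop the index $i$ when $I=1$.

**Recommender systems.** A system forms estimates $\hat z_i(h)$ from the ratings of $N$ previous users. It picks an item with the highest estimate, breaking ties at random, and recommends it if the estimate is at least a threshold $\tau$. The system is *consistent* if every estimate converges in probability to the true value as $N\to\infty$. A *generic* system is a consistent system that pools all histories into one.

Systems are consistent throughout Sections 3.2–3.4, and *asymptotic utility* means the limit of expected utility. If $\max_i z_i(h)\neq\tau$, then with probability tending to one the highest estimate lies on the same side of $\tau$ as $\max_i z_i(h)$. In the limit, the system therefore recommends at $h$ exactly when $\max_i z_i(h)>\tau$.

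### 3.2 Asymptotic value and prediction error

**Proposition 1** *At the threshold $\tau^u$, the asymptotic utilities of a consistent system and of a generic system are, respectively,*

$$\sum_{h\in R'}\max\Bigl\{0,\max_i x^i_h\Bigr\}\qquad\text{and}\qquad\max\Bigl\{0,\max_i\sum_{h\in R'}x^i_h\Bigr\}.$$

Count one prediction error for each liked target item that is not recommended, and one for a recommended item that is disliked.

**Corollary 1** *The expected number of errors per user is at least*

$$L_C=\sum_{h\in R'}\min_i\min\Bigl\{\sum_j p^j_{(h,1)},\;p^i_{(h,0)}+\sum_{j\ne i}p^j_{(h,1)}\Bigr\}.$$

*Every consistent system with threshold $1/2$ attains this bound in the limit. For a fixed population and fixed target items, adding a conditioning item cannot raise $L_C$.*

### 3.3 Harmful customization

A misaligned threshold makes the wrong decision for users whose success probability lies between $\tau$ and $\tau^u$. Pooling can protect such users, and customization can then expose them.

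**Proposition 2** *Let $\tau\in(0,1)$ differ from $\tau^u$, let $I\ge1$, and let conditioning item $C$ have at least two possible ratings. There is a full-support correlation structure under which, for every history over the first $C-1$ items, also conditioning on item $C$ strictly lowers the asymptotic utility of users with that history.*

### 3.4 Marginal value of customization

Let $I=1$. Suppose that one more binary item splits a history $h$ into $(h,0)$ and $(h,1)$, with distinct success probabilities. The new item and the target item are *strictly correlated* given $h$ if $x_{(h,0)}x_{(h,1)}<0$. A threshold is *admissible* if it lies strictly between the two success probabilities and either differs from $z(h)$ or equals $\tau^u$. The same threshold is used before and after the split.

**Proposition 3** *The split strictly raises asymptotic utility at $h$ for all admissible thresholds if and only if the two items are strictly correlated given $h$.*

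I now turn to the main result. Take one target item, two binary conditioning items and the threshold $\tau^u$. View $R'=\{0,1\}^2$ as a table with entries $x_h$, in which the rating of item 1 indexes rows and the rating of item 2 indexes columns. Serving the set of histories $S$ yields

$$U(S)=\sum_{h\in S}x_h.$$

Let $V_0,V_1,V_2,V_{12}$ be the asymptotic utilities from conditioning on neither item, item 1, item 2 and both. By Proposition 1, each is a maximum of $U$:

- $V_0$ over the two sets $\emptyset$ and $R'$;
- $V_1$ over unions of rows, and $V_2$ over unions of columns, the empty union included;
- $V_{12}$ over all subsets of $R'$.

Customization is *super-additive* if $V_{12}-V_0>(V_1-V_0)+(V_2-V_0)$. Equivalently,

$$\Delta:=V_{12}+V_0-V_1-V_2>0.$$

**Proposition 4** *Consider one target item, two binary conditioning items and the threshold $\tau^u$.*

1. *If $\Delta>0$, then some row and some column each contain a strictly positive and a strictly negative entry.*
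2. *If $x_h>0$ and the row and the column through $h$ both have nonpositive sums, then $\Delta\ge x_h>0$.*

The two conditions do not coincide. Consider the tables

$$\frac1{40}\begin{pmatrix}3&-2\\-2&-1\end{pmatrix}\qquad\text{and}\qquad\frac1{40}\begin{pmatrix}5&-2\\-2&-1\end{pmatrix},$$

which arise with payoffs $(1,-1)$ and equally likely histories. Both satisfy the necessary condition and fail the sufficient one, yet $\Delta=1/40$ in the first and $\Delta=-1/40$ in the second. The next result decides every case. The *neighbors* of a cell are the other cell in its row and the other cell in its column.

**Corollary 2** *In the setting of Proposition 4, $\Delta>0$ if and only if some cell $h$, with neighbors $h'$ and $h''$, satisfies*

$$x_hx_{h'}<0,\qquad x_hx_{h''}<0,\qquad |x_h|<|x_{h'}|+|x_{h''}|.\tag{2}$$

### 3.5 Breadth and depth in finite samples

Let $I=1$ and $(v_1,v_0)=(1,-1)$. The platform now uses the majority rule, which Lee and Wright call unbiased. It recommends unless negative ratings outnumber positive ones among the previous users who share the target user's history. For a fixed history and correlation structure, let $v(m)$ be her conditional expected utility when there are $2m-1$ such users, where $m\ge1$.

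To compare depths, add one binary item to the $C$ conditioning items. Draw the expanded full-support structure $p$ once from a prior, and then draw users independently given $p$. Assume that the prior is *symmetric*: it is invariant under the flip that exchanges $p_{(h,b,1)}$ and $p_{(h,b,0)}$ for all $h$ and $b$ at once. Let $V(C,1)$ and $V(C+1,1)$ be the expected utilities without and with the extra item when there is one previous user in total. Given $p$, the quantity $x_{(h,b)}=p_{(h,b,1)}-p_{(h,b,0)}$ is also the expected number of positive minus negative ratings at $(h,b)$ in this sample.

**Proposition 5** *Under the majority rule, with one target item and payoffs $(1,-1)$:*

1. *For every $p$, $v(m)$ is weakly increasing in $m$.*
2. *For every $p$, $v(m+1)-v(m)$ is weakly decreasing in $m$.*
3. *Under a symmetric prior,*
$$V(C,1)-V(C+1,1)=\sum_{h\in R'}\operatorname{Cov}\bigl(x_{(h,0)},x_{(h,1)}\bigr).$$
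*Hence the extra item strictly lowers utility if and only if this sum is positive.*

## 4 Conclusion

With one target item, asymptotic utility is additive over the set of histories served. Two systems can therefore be recombined without loss, and for two binary conditioning items this recombination proves Lee and Wright's sufficient condition for super-additivity. Both that argument and the exact criterion of Corollary 2 use the $2\times2$ shape of the table. I do not give an exact criterion for larger rating scales or for several target items.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

**Proof.** Fix $h$. Treat recommending nothing as an item $0$ with $z_0=\hat z_0=\tau^u$. By (1), item $a\in\{0,\dots,I\}$ contributes $(v_1-v_0)p_h(z_a-\tau^u)$. The system chooses an item $\hat a$ that maximizes $\hat z_a$, so

$$0\le\max_a z_a-z_{\hat a}\le\min\Bigl\{1,\;2\max_a|\hat z_a-z_a|\Bigr\}.$$

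The right side is bounded and tends to zero in probability, so its expectation tends to zero. Summing over $h$ gives the first formula. The second is the case of a single pooled history. ■

### A.2 Proof of Corollary 1

**Proof.** A user's number of errors equals the number of target items she likes minus her payoff when $(v_1,v_0)=(1,-1)$. For these payoffs, $\tau^u=1/2$ and

$$L_C=\sum_{h,j}p^j_{(h,1)}-\sum_h\max\Bigl\{0,\max_i x^i_h\Bigr\}.$$

The first sum is the expected number of liked items, which does not depend on $C$. The second bounds the expected payoff of every system, and Proposition 1 shows that it is attained in the limit at threshold $1/2$. Splitting histories cannot lower it, because a maximum of sums is at most the sum of the maxima. ■

### A.3 Proof of Proposition 2

**Proof.** Let item $C$ have $n\ge2$ ratings, and make all histories equally likely. Given the history, let the target items be liked independently. Each is liked with probability $\tau+\varepsilon$ if item $C$ has its first rating, and with probability $\tau-2\varepsilon$ otherwise. Choose $\varepsilon\neq0$ so that $\tau+\varepsilon$ lies strictly between $\tau$ and $\tau^u$, and small enough that $\tau-2\varepsilon\in(0,1)$. The target items are identically distributed, so it matters only whether some item is recommended.

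Both probabilities lie strictly on the same side of $\tau^u$. The same decision is therefore strictly best for every user: withhold if $\varepsilon>0$, and recommend if $\varepsilon<0$. Without item $C$, the success probability at every history is $\tau-(2n-3)\varepsilon/n$, so in the limit the system makes that decision for everyone. With item $C$, it makes the opposite decision for the fraction $1/n$ of each history whose probability is $\tau+\varepsilon$. ■

### A.4 Proof of Proposition 3

**Proof.** Label the new ratings so that $z(h,0)<z(h)<z(h,1)$, and write $x_b=x_{(h,b)}$. At every admissible threshold, the limiting contribution after the split is $x_1$. Before the split, it is $x_0+x_1$ if $\tau<z(h)$ and $0$ if $\tau>z(h)$, and admissible thresholds of both kinds exist. If $\tau=z(h)=\tau^u$, these two values coincide, so the decision is immaterial.

The gain is thus always strict if and only if $x_1>x_0+x_1$ and $x_1>0$, that is, $x_0<0<x_1$. This is strict correlation, because (1) and the labeling exclude $x_1<0<x_0$. ■

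### A.5 Proof of Proposition 4

**Proof.** (1) If no row contains both strict signs, some union of rows contains every positive entry and no negative one. Then $V_1=V_{12}$, so $\Delta=V_0-V_2\le0$. The same argument applies to columns.

(2) Let $A$ be the union of the rows with positive sum, and $B$ the union of the columns with positive sum. Then $V_1=U(A)$ and $V_2=U(B)$. Neither set contains $h$, so inclusion–exclusion gives

$$V_1+V_2+x_h=U(A\cap B)+U\bigl(A\cup B\cup\{h\}\bigr).$$

If $A$ or $B$ is empty, then $A\cap B=\emptyset$. Otherwise $A$ and $B$ are the row and the column that avoid $h$, and $A\cup B\cup\{h\}=R'$. In either case, one term on the right is at most $V_0$ and the other is at most $V_{12}$. Hence $\Delta\ge x_h$. ■

### A.6 Proof of Corollary 2

**Proof.** The preceding proof applies to any real table. Negating the table lowers each of the four values by $U(R')$, as one sees by taking complements of sets. It therefore changes neither $\Delta$ nor (2).

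A row and a column that each contain both strict signs meet in a cell with two neighbors of strictly opposite sign. If there is no such cell, (2) fails, and $\Delta\le0$ by Proposition 4(1). Otherwise, after negating if necessary, some entry $a>0$ has neighbors $-b<0$ and $-c<0$. Let $d$ be the fourth entry.

If $d>0$, every cell has two neighbors of opposite sign. A cell of smallest absolute value then satisfies (2). Up to negation, it also satisfies the hypothesis of Proposition 4(2), so $\Delta>0$.

If $d\le0$, then $a$ is the only positive entry, and (2) says that $a<b+c$. With $t_+=\max\{t,0\}$,

$$\Delta=a+(a-b-c+d)_+-(a-b)_+-(a-c)_+.$$

If $a<b+c$, then $(a-b)_++(a-c)_+=\max\{0,\,a-b,\,a-c,\,2a-b-c\}<a$, so $\Delta>0$. If $a\ge b+c$, then $\Delta\le a+(a-b-c)-(a-b)-(a-c)=0$. ■

### A.7 Proof of Proposition 5

**Proof.** (1) Take a sequence of independent matching ratings with success probability $z$. Let $t_m$ be the probability that the first $2m$ are evenly split, and compare the decisions after $2m-1$ and $2m+1$ ratings.

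If the first $2m$ are not tied, their margin is at least two and the decisions agree. If they are tied, the earlier decision is to recommend exactly when rating $2m$ is negative, which has conditional probability $1/2$ by exchangeability. The later decision is to recommend exactly when rating $2m+1$ is positive, which has probability $z$. Trying the item is worth $2z-1$, so

$$v(m+1)-v(m)=(2z-1)\bigl(z-\tfrac12\bigr)\,t_m\ge0.$$

(2) It remains to show that $t_{m+1}\le t_m$. Given a tie at one of the times $2m$ and $2m+2$, there is a tie at the other exactly when ratings $2m+1$ and $2m+2$ differ. Given a tie at $2m$, they differ with probability $2z(1-z)\le1/2$. Given a tie at $2m+2$, they differ with probability $(m+1)/(2m+1)\ge1/2$, by exchangeability. Therefore

$$\tfrac12t_{m+1}\le\Pr(\text{ties at both times})\le\tfrac12t_m.$$

(3) A system withholds the item exactly when the previous user matches the target user and dislikes the item. The two systems thus disagree exactly when, for some $h$ and $b$, the target user has history $(h,b)$ and the previous user has outcome $(h,1-b,0)$. In that event only the deeper system recommends. By independence given $p$,

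$$V(C+1,1)-V(C,1)=\sum_{h,b}\mathbb E\bigl[x_{(h,b)}\,p_{(h,1-b,0)}\bigr]=\frac12\sum_{h,b}\mathbb E\Bigl[x_{(h,b)}\bigl(p_{(h,1-b)}-x_{(h,1-b)}\bigr)\Bigr].$$

The flip negates every $x_{(h,b)}$ and fixes every history probability. Symmetry therefore gives $\mathbb E[x_{(h,b)}p_{(h,1-b)}]=0$ and $\mathbb E[x_{(h,b)}]=0$. What remains is $-\sum_h\operatorname{Cov}(x_{(h,0)},x_{(h,1)})$. ■
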